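# The Price of Subpopulations in Selecting the Best Policy under Polynomial Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy deployed across $L$ subpopulations is often required to have its vector of subpopulation means in a prescribed fairness set. The optimal sample complexity of selecting the best such policy is known as the value of a max–min program. We ask how the algebraic form of the fairness set governs the growth of this value with $L$. For Gaussian outcomes, we compare it with a policy-level benchmark that generalizes the sum of inverse squared gaps. The ratio always lies between $1$ and $L$. For $m$ convex quadratic inequalities, its supremum over all instances and all $L$ is exactly $1+\pi m/2$. Its worst-case order is $m^{2/d}L^{1-2/d}$ for $m\le L$ convex inequalities of even degree $d$, $\ln L$ for one arbitrary quadratic inequality, and $L$ for one cubic or three quadratic inequalities. In particular, under variance-based fairness the characteristic time is within a factor of four of a sum of inverse squared gaps, however many subpopulations there are.

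## 1 Introduction

A decision maker who must commit to one policy for a heterogeneous population can express fairness in several ways. She may put a floor under each subpopulation, bound the variance across subpopulations, or bound a higher moment. Zhu, Wu and Zheng (2026) cover these choices with their $\mathcal M$-SBFC problem (selection of the best with fairness constraints), where a policy is feasible if its vector of means lies in a closed set $\mathcal M\subseteq\mathbb R^L$. They show that $T^*\ln(1/\delta)$ samples are asymptotically necessary and sufficient at risk $\delta$, for a characteristic time $T^*$ defined by a max–min program. They also single out sets defined by polynomial inequalities, for computational reasons.

We ask the statistical question about these sets: *which of them make a large number of subpopulations expensive?* Floors can multiply the cost by $L$, since each floor needs its own samples. A variance bound can also be broken by any one subpopulation, and it is an intersection of infinitely many half-spaces. Nevertheless, we show that it costs only a constant factor.

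Characteristic times and the Track-and-Stop algorithm come from Garivier and Kaufmann (2016) and Degenne and Koolen (2019). Russac et al. (2021) treat subpopulations without constraints, and Wu, Zheng and Zhu (2023) add floors. Closest to our work is Juneja and Krishnasamy (2019). They reduce the max–min program to a single hardest alternative when the alternatives form a convex set, solve it for thresholds, and give a numerical method for complements of polytopes. Our difficulty lies in complements of curved sets. Liu et al. (2026) compare fairness metrics through local complexity constants near a critical tolerance. We know of no earlier bound for polynomial fairness sets that improves on the trivial factor $L$.

Our methods come from Grothendieck's inequality (see Pisier, 2012) and semidefinite relaxation. The constant $\pi/2$ for centered convex quadratics is classical (Rietz, 1974; Nesterov, 1998), as is the logarithm for indefinite ones (Nemirovski, Roos and Terlaky, 1999). Ben-Tal, Nemirovski and Roos (2002) give dimension-free bounds for off-center convex quadratics in robust optimization. The selection problem requires the sharp off-center constant, a linear side constraint, and higher degrees.

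We make three contributions.

First, we determine the worst-case ratio of $T^*$ to a policy-level benchmark, which we call the price of subpopulations.

| Inequalities defining $\mathcal M$ | Worst-case price |
|---|---|
| $m$ convex quadratics | $1+\pi m/2$ (supremum over $L$) |
| one arbitrary quadratic | $\Theta(\ln L)$ |
| $m\le L$ convex polynomials of even degree $d$ | $\Theta(m^{2/d}L^{1-2/d})$ |
| three arbitrary quadratics | between $L-1$ and $L$ |
| one cubic | $L$ |

All implied constants are absolute.

Second, we obtain a gap formula for variance-based fairness that is accurate within a factor of four.

Third, we extend the analysis to ratio constraints and to soft penalties.

Section 2 sets up the problem and gives the lower bounds. Section 3 gives matching allocations, and Section 4 gives the extensions. Proofs are in the appendices.

## 2 Problem and Framework

Section 2.1 recalls the problem and Section 2.2 defines the benchmark. Section 2.3 gives an example, and Section 2.4 states the lower bounds.

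### 2.1 The $\mathcal M$-SBFC Problem

There are $K\ge2$ policies and $L\ge2$ subpopulations. A sample of policy $k$ on subpopulation $l$ is Gaussian with unknown mean $\mu_{k,l}$. We take the variance to be $1/2$, so the Kullback–Leibler divergence is the squared difference of means. For variance $\sigma^2$, all characteristic times are multiplied by $2\sigma^2$.

Let $\Sigma_L$ be the probability simplex, let $q\in\Sigma_L$ be the subpopulation weights, and write $\bar x=q\cdot x$. For $n\in\mathbb R^L_{\ge0}$, write $|n|=\sum_ln_l$ and $\|x\|_n^2=\sum_ln_lx_l^2$.

Throughout, $\mathcal M$ is closed and has nonempty interior. The answer $k^*(\mu)$ maximizes $\bar\mu_k$ among policies with $\mu_k\in\mathcal M$, and is $0$ if there are none. The class $\mathcal S$ consists of instances where either no policy is feasible, or the best feasible policy is unique and its mean vector is interior to $\mathcal M$. The counter set is $\mathcal A(\mu)=\{\lambda\in\mathcal S:k^*(\lambda)\ne k^*(\mu)\}$. By homogeneity, the characteristic time of Zhu et al. (2026) equals

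$$
T^*=\inf\Big\{\sum_k|n_k|:\ n_k\in\mathbb R^L_{\ge0},\ \ \sum_k\|\lambda_k-\mu_k\|_{n_k}^2\ge1\ \ \forall\lambda\in\mathcal A(\mu)\Big\}.\tag{1}
$$

It is the optimal limit of $\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)$, where $\tau_\delta$ is the stopping time of an algorithm with error probability at most $\delta$ on $\mathcal S$. Our proofs use only (1).

### 2.2 A Policy-Level Benchmark

Suppose the experimenter fixes only a number $N_k$ of samples per policy, and is shown the counter instance before choosing subpopulations. Her cost is

$$
T^0=\inf\Big\{\sum_kN_k:\ N_k\ge0,\ \ \sum_kN_k\|\lambda_k-\mu_k\|_\infty^2\ge1\ \ \forall\lambda\in\mathcal A(\mu)\Big\}.\tag{2}
$$

We call an allocation *admissible* if it satisfies the constraints of its program. The set $\mathcal A(\mu)$ is nonempty and bounded away from $\mu$, so $0<T^0<\infty$. The choices $N_k=|n_k|$ and $n_{k,l}=N_k$ give

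$$T^0\le T^*\le L\,T^0 .$$

Without fairness constraints, $T^*=T^0$ (Lemma 5). For the usual fairness sets, $T^0$ is within a factor of four of a sum of inverse squared gaps (Corollary 10).

**Definition 1.** The *price* $\Pi(\mathcal M)$ is the supremum of $T^*/T^0$ over $K\ge2$, $q\in\Sigma_L$ and $\mu\in\mathcal S$.

### 2.3 The Margin and the Cost of Verifying Feasibility

For $B\subseteq\mathbb R^L$ bounded away from the origin, define its *margin* and *cost* by

$$
r(B)=\inf_{x\in B}\|x\|_\infty,\qquad c(B)=\min\{|n|:\ n\ge0,\ \|x\|_n^2\ge1\ \ \forall x\in B\}.
$$

Then $r^{-2}\le c\le Lr^{-2}$, and $c(B\cup B')\le c(B)+c(B')$. For nonempty $B$, the product $cr^2$ is invariant under scaling. Verifying that policy 1 is feasible corresponds to $B=\mathcal M^c-\mu_1$.

**Example 2.** Let $\mu_1=0$, and consider the fairness sets
$$\{\min_lx_l\ge-1\},\qquad\Big\{\sum_lx_l^4\le L\Big\},\qquad\Big\{\sum_lx_l^2\le L\Big\}.$$
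All three have margin $1$, but their costs are $L$, $\sqrt L$ and $1$. Alternatives on the coordinate axes force these costs, and uniform allocations attain them.

### 2.4 Lower Bounds on the Price

**Theorem 3.** *The supremum of $\Pi(\mathcal M)$ over each class of sets $\mathcal M=\{g_1\le0,\dots,g_m\le0\}$ below is at least the stated value.*

*(a) $m$ convex quadratics, with $L$ unrestricted: $1+\pi m/2$.*

*(b) $m\le L$ convex polynomials of even degree $d\ge2$: $\frac12m^{2/d}L^{1-2/d}$.*

*(c) One quadratic: $\lfloor\log_3L\rfloor/16$.*

*(d) One cubic: $L$.*

*(e) Three quadratics: $L-1$.*

*Two policies and equal weights $q_l=1/L$ suffice in every case.*

Appendix A contains the proof. In (a), each inequality needs its own group of subpopulations, at cost $\pi/2$, and the comparison of population means needs one more group, at cost $1$. In (e), the expense comes from rejecting infeasible policies.

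## 3 Sample Allocations Matching the Lower Bounds

Section 3.1 reduces the problem, for convex sets, to verifying feasibility of the best policy. Section 3.2 bounds the cost of polynomial inequalities. Section 3.3 combines the two.

### 3.1 Separating Optimality from Feasibility

Call $\mathcal M$ *regular* if it is the closure of its interior. The first lemma restates the counter set decomposition of Zhu et al. (2026) and applies it to (2). When a feasible policy exists, we label the best one $1$ and put $r=r(\mathcal M^c-\mu_1)$.

**Lemma 4.** *Let $\mathcal M$ be regular. If $k^*(\mu)=0$, the closure of $\mathcal A(\mu)$ is $\bigcup_k\{\lambda_k\in\mathcal M\}$. If $k^*(\mu)=1$, it is the closure of*
$$\{\lambda_1\notin\mathcal M\}\cup\bigcup_{k\ge2}\{\lambda_k\in\mathcal M,\ \bar\lambda_k\ge\bar\lambda_1\}.$$
*In the second case, $N$ is admissible in (2) if and only if $N_1\ge r^{-2}$ and*

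$$
N_1t^2+N_k\|y-\mu_k\|_\infty^2\ge1\quad\text{whenever }k\ge2,\ y\in\mathcal M,\ \bar y\ge\bar\mu_1+t.\tag{3}
$$

**Lemma 5.** *Let $\mathcal M$ be convex. If $k^*(\mu)=0$, then $T^*=T^0$. If $k^*(\mu)=1$, every $N\ge0$ satisfying (3) gives*
$$T^*\le\sum_kN_k+c(\mathcal M^c-\mu_1).$$
*In particular, $c(\mathcal M^c-\mu_1)\le\kappa r^{-2}$ implies $T^*\le(1+\kappa)T^0$.*

Both lemmas are proved in Appendix B. Under convexity, subpopulations therefore add nothing to the cost of eliminating competitors. The reason is the minimax exchange used by Juneja and Krishnasamy (2019).

### 3.2 Bounding the Cost of Polynomial Inequalities

By duality, a set $B$ is expensive only if it supports a random vector whose coordinates all have small second moments. We round such a vector to a single point of $B$ with small coordinates.

**Lemma 6.** *If $X$ is a random vector with $\mathbb EX_l^2\le1$ for all $l$, there is a random vector $Y$ with*
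$$\|Y\|_\infty\le\sqrt{\pi/2},\qquad\mathbb EY=\mathbb EX,\qquad\operatorname{Cov}Y\succeq\operatorname{Cov}X.$$

Preserving the mean allows $\mu_1$ to lie anywhere in the interior of $\mathcal M$ with no loss in the constant.

**Lemma 7.** *Let $B=\bigcup_{i\le m}\{g_i>0\}$, where the $g_i$ are convex polynomials and $r(B)>0$.*

*(a) If all degrees are at most $2$, then $c(B)\le\frac{\pi m}2\,r(B)^{-2}$.*

*(b) If $m\le L$ and all degrees are at most $d$, where $d\ge2$, then $c(B)\le64e^4m^{2/d}L^{1-2/d}\,r(B)^{-2}$.*

Without convexity, competitors must also be treated. A competitor has to be feasible and have a large mean, which adds a linear constraint. Put $\Lambda=1+2\ln(4L)$.

**Lemma 8.** *Let $g$ be any quadratic polynomial, $s$ an affine function, and $\rho>0$.*

*(a) If $\|x\|_\infty\ge\rho$ on $\{g>0\}$, then $c(\{g>0\})\le\Lambda\rho^{-2}$.*

*(b) If $\|x\|_\infty\ge\rho$ on $\{g\ge0,\ s\ge0\}$, then $c(\{g\ge0,\ s>0\})\le6\Lambda\rho^{-2}$.*

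Lemmas 6–8 are proved in Appendix C.

### 3.3 Sample Complexity

**Theorem 9.** *Let $\mathcal M=\{g_1\le0,\dots,g_m\le0\}$.*

*(a) If the $g_i$ are convex quadratics, then $\Pi(\mathcal M)\le1+\pi m/2$.*

*(b) If $m\le L$ and the $g_i$ are convex of degree at most $d$, where $d\ge2$, then $\Pi(\mathcal M)\le65e^4m^{2/d}L^{1-2/d}$.*

*(c) If $m=1$ and $g_1$ is any quadratic, then $\Pi(\mathcal M)\le12\Lambda$.*

Together with Theorem 3 and $1\le\Pi\le L$, this establishes the table in Section 1.

Most fairness requirements survive an equal improvement for everyone, so that $\mathcal M+t\mathbf 1\subseteq\mathcal M$ for $t\ge0$. Call such a set *shift-monotone*. When $k^*(\mu)=1$, define the gaps

$$
\Delta_1=r,\qquad\Delta_k=\min\{\|y-\mu_k\|_\infty:\ y\in\mathcal M,\ \bar y\ge\bar\mu_1\}\quad(k\ge2),
$$

and put $H=\sum_k\Delta_k^{-2}$. Without constraints, $\Delta_k$ for $k\ge2$ is the usual gap $\bar\mu_1-\bar\mu_k$.

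**Corollary 10.** *If $\mathcal M$ is regular and shift-monotone, then $H\le T^0\le4H$. For the variance set $\{x:\sum_l(x_l-\bar x)^2\le C_{\rm var}\}$ with $C_{\rm var}>0$,*
$$H\le T^*\le4H$$
*for all $K$, $L$ and $q$.*

Both results are proved in Appendix D.

## 4 Generalizations

### 4.1 Ratio Constraints

A bound on the coefficient of variation, $\|x-\bar x\mathbf 1\|_q\le C\bar x$, defines a convex set, although squaring it gives a nonconvex quadratic. Its price is still bounded.

**Corollary 11.** *Let $\mathcal M=\{x:\|Ax+b\|_2\le a\cdot x+a_0\}$, where the inequality is strict at some point. Then $\Pi(\mathcal M)\le1+\pi$.*

### 4.2 Soft Fairness Constraints

The $\gamma$-SBFC problem of Zhu et al. (2026) seeks the unique maximizer of $F(\mu_k)$, where
$$F(x)=\sum_lq_l\big(x_l+\gamma_l\min(x_l-C_{\min},0)\big).$$
Define $T^*$ and $T^0$ by (1) and (2), with the counter set consisting of instances that have a different unique maximizer. Let $T^q$ be the value of (1) when every $n_k$ must be proportional to $q$.

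**Theorem 12.** *If $0\le\gamma_l\le\gamma$ for all $l$, then*
$$T^0\le T^*\le T^q\le\frac{(2+\gamma)^2}{4(1+\gamma)}\,T^0.$$
*The supremum of $T^*/T^0$ over such problems lies between $\frac1{32}\min(L,2+\gamma)$ and $\min(L,2+\gamma)$.*

For $\gamma=1$, sampling subpopulations in their population proportions thus costs at most $12.5\%$ more than optimal targeting, on every instance. Appendix D proves both results of this section.

### 4.3 Conclusion

The degree and convexity of the fairness inequalities determine how much subpopulations can cost. One combination of number and degree remains open: for two arbitrary quadratic inequalities, we only place the worst-case price between order $\ln L$ and $L$. Our results concern Gaussian outcomes and the coefficient of $\ln(1/\delta)$. Lower-order terms of the stopping time may still grow with $L$.

## Appendix A Proof of the Lower Bounds

We prove Theorem 3, taking $K=2$, uniform $q$ and $\mu_1=0$ throughout.

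### A.1 Part (a)

**Step 1: An expensive quadratic form.** We use Grothendieck's example. Draw $b$ independent uniform unit vectors $u_l\in\mathbb R^p$, and let $Q_0(x)=\|b^{-1}\sum_lx_lu_l\|_2^2$. Its maximum on $[-1,1]^b$ is
$$\Big(\max_{\|\theta\|_2=1}b^{-1}\sum_l|u_l\cdot\theta|\Big)^2.$$
By the uniform law of large numbers, this tends to $\beta_p^2$ as $b\to\infty$, where $\beta_p=\mathbb E|u_{1,1}|$. Also $p\beta_p^2\to2/\pi$ as $p\to\infty$.

Suppose $Q_0\le\|\cdot\|_n^2$. Evaluating at the vectors $(u_{l,i})_{l\le b}$ and summing over $i\le p$ gives
$$|n|\ge\Big\|b^{-1}\sum_lu_lu_l^\top\Big\|_F^2\ge\frac1p,$$
because this $p\times p$ matrix has trace one. Hence, for each $\eta\in(0,1/2)$, there is a positive semidefinite form $Q$ on some $\mathbb R^b$ such that $Q\le1$ on the unit cube and $Q\le\|\cdot\|_n^2$ forces $|n|\ge\pi/2-\eta$.

**Step 2: The instance.** Split the coordinates into $m$ blocks $I_i$ of size $b$, one coordinate $z$, and a remainder $E$. Take $L$ so large that $|E|/L\ge1-\eta$. Define
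$$g_i(x)=Q(x_{I_i})+\frac\eta2(\bar x-\eta^2x_z)-1.$$
Let $\mu_2$ vanish on the blocks and satisfy $\eta^2\mu_{2,z}=-1-2/\eta+\eta/2$. Choose its entries on $E$ so that $\bar\mu_2=-1$. Then $g_i(\mu_1)=-1$ and $g_i(\mu_2)=-\eta^2/4$. Both policies are interior to $\mathcal M$, and $k^*=1$.

**Step 3: The benchmark.** If $\|\lambda_1\|_\infty<1-\eta$, then $g_i(\lambda_1)\le(1-\eta)^2+\eta-1<0$ and $\bar\lambda_1>-1+\eta$. If $\lambda_2\in\mathcal M$ and $\|\lambda_2-\mu_2\|_\infty<1/(2\eta)$, then
$$\bar\lambda_2\le2/\eta+\eta^2\lambda_{2,z}<-1+\eta.$$
Perturbations within these two radii therefore leave the answer unchanged. Thus $T^0\le(1-\eta)^{-2}+4\eta^2$.

**Step 4: The characteristic time.** Let $(n_1,n_2)$ be admissible, and keep $\lambda_2=\mu_2$. If $x$ is supported on $I_i$ and $Q(x_{I_i})>1$, one of $\pm x$ is infeasible, so $\|x\|_{n_1}^2\ge1$. By homogeneity and Step 1, $n_1$ has mass at least $\pi/2-\eta$ on each block.

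Taking $\lambda_1=-t\mathbf 1_E$ with $t>L/|E|$ also changes the answer. So $n_1$ has mass at least $(1-\eta)^2$ on $E$. Hence $T^*\ge m(\pi/2-\eta)+(1-\eta)^2$. Let $\eta\to0$. ∎

### A.2 Parts (b), (c) and (d)

Suppose $0$ is interior to $\mathcal M\neq\mathbb R^L$, and put $r=r(\mathcal M^c)$. We first show that

$$\Pi(\mathcal M)\ge c(\mathcal M^c)\,r^2.\tag{4}$$

The boundary of $\mathcal M$ is nowhere dense, so we can choose $\mu_2$ off it with $D=-r-\bar\mu_2$ arbitrarily large. Replacing $\mu_1$ by any point of $\mathcal M^c$ gives a counter instance, so $T^*\ge c(\mathcal M^c)$. Moving the two rows by less than $r$ and $D$, respectively, leaves the answer unchanged. So $T^0\le r^{-2}+D^{-2}$, and (4) follows.

**(b)** Take $m$ disjoint blocks $I_i$ of size $b=\lfloor L/m\rfloor\ge L/(2m)$, and let $g_i=\sum_{l\in I_i}x_l^d-b$. Then $r=1$. For $l$ in a block and $t>b^{1/d}$, the point $te_l$ is infeasible. Hence $c\ge mb^{1-2/d}\ge\frac12m^{2/d}L^{1-2/d}$.

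**(c)** Let $p=\lfloor\log_3L\rfloor$, which we may assume is positive. The unit sphere of $\mathbb R^p$ has a $1$-net of at most $3^p$ points. Use these, with repetitions, as the rows of an $L\times p$ matrix $U$. Then $\|U\theta\|_\infty\ge\|\theta\|_2/2$ for all $\theta$.

Write $x=U\theta+v$ with $v$ orthogonal to the range of $U$, and put
$$g(x)=\|\theta\|_2^2-16\|v\|_2^2-1.$$
If $g(x)>0$, then $\|x\|_\infty\ge\|\theta\|_2/2-\|v\|_2\ge\|\theta\|_2/4\ge1/4$. So $r\ge1/4$. The points $tUe_i$ with $t>1$ are infeasible, which forces $\sum_ln_lU_{l,i}^2\ge1$ for each $i$. Summing over $i$ gives $c\ge p$.

**(d)** Let $g=\sum_lx_l^2(x_l-1)-\eta$ with $\eta>0$. The unit cube is feasible and every $(1+\eta)e_l$ is infeasible. So $cr^2\ge L/(1+\eta)^2$. Let $\eta\to0$. ∎

### A.3 Part (e)

Write points as $(x,t)\in\mathbb R^{L-1}\times\mathbb R$. Let $v(t)=(1,t,t^2)$, and fix distinct $t_1,\dots,t_{L-1}$ with $\sum_lt_l^2\le1$. Define quadratic polynomials $\alpha_i(x,t)$ by the basis expansion

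$$v(t)-\sum_lx_l^2v(t_l)=\alpha_1(1,0,1)+\alpha_2(1,0,2)+\alpha_3(1,1,2).$$

Taking the inner product with $(t^2,-2t,1)$ gives

$$-\sum_lx_l^2(t-t_l)^2=\alpha_1(t^2+1)+\alpha_2(t^2+2)+\alpha_3\big((t-1)^2+1\big).$$

If all $\alpha_i\ge0$, both sides vanish. Then all $\alpha_i=0$, and $x_l=0$ unless $t=t_l$. The first coordinate of the expansion gives $\sum_lx_l^2=1$. So the solutions of $\alpha_1,\alpha_2,\alpha_3\ge0$ are exactly the points $(\pm e_l,t_l)$.

Let $\mathcal M=\{\alpha_1,\alpha_2,\alpha_3\ge-\eta\}$, which contains these points in its interior. Fix $\rho\in(0,1)$. By compactness, $\mathcal M$ misses $[-\rho,\rho]^L$ for small $\eta>0$. With $\mu_1=\mu_2=0$, no policy is feasible and $T^0\le2\rho^{-2}$.

Replacing row $k$ by $(e_l,t_l)$ gives a counter instance, so $n_{k,l}+n_{k,L}t_l^2\ge1$. Summing over $l<L$ gives $|n_k|\ge L-1$. Hence $T^*/T^0\ge(L-1)\rho^2$. Let $\rho\to1$. ∎

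## Appendix B Proof of the Lemmas in Section 3.1

### B.1 Proof of Lemma 4

The set $\mathcal A(\mu)$ lies in the stated union by the definition of $k^*$.

Conversely, $\mathcal S$ is dense, since it contains all matrices with distinct row means and no row on $\partial\mathcal M$. Let $k^*(\mu)=1$. The sets $\{\lambda_1\notin\mathcal M\}$ and $\{\lambda_k\in\operatorname{int}\mathcal M,\ \bar\lambda_k>\bar\lambda_1\}$ are open, and their intersections with $\mathcal S$ lie in $\mathcal A(\mu)$. So they lie in the closure of $\mathcal A(\mu)$. By regularity, the second has closure $\{\lambda_k\in\mathcal M,\ \bar\lambda_k\ge\bar\lambda_1\}$. For $k^*(\mu)=0$, argue in the same way with $\{\lambda_k\in\operatorname{int}\mathcal M\}$.

The constraints of (2) extend to the closure by continuity. Changing only row 1 gives $N_1\ge r^{-2}$. Taking $\lambda_1=\mu_1+t\mathbf 1$ and $\lambda_k=y$ gives (3). These conditions also suffice, because $\|\lambda_1-\mu_1\|_\infty\ge|\bar\lambda_1-\bar\mu_1|$. ∎

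### B.2 Proof of Lemma 5

Let $k^*(\mu)=1$ and fix $k\ge2$. The function $N_1t^2+N_k\|y-\mu_k\|_w^2$ is linear in $w\in\Sigma_L$. It is convex in $(t,y)$ on the convex set $\{y\in\mathcal M,\ \bar y\ge\bar\mu_1+t\}$. By (3) and Sion's minimax theorem, some $w_k\in\Sigma_L$ makes it at least $1$ on this whole set.

Let $n'$ attain $c(\mathcal M^c-\mu_1)$, and set
$$n_1=N_1q+n',\qquad n_k=N_kw_k\quad(k\ge2).$$
Jensen's inequality gives $\|\lambda_1-\mu_1\|_q^2\ge(\bar\lambda_1-\bar\mu_1)^2$. By Lemma 4, this allocation is admissible. The last assertion follows because $T^0\ge r^{-2}$.

If $k^*(\mu)=0$, apply the same exchange to $N_k\|y-\mu_k\|_w^2$ on $\mathcal M$ for every $k$, and take $n_k=N_kw_k$. ∎

## Appendix C Proof of the Lemmas in Section 3.2

### C.1 A Duality Lemma

**Lemma 13.** *Suppose $c(B)>1$, and let $s$ be a positive function on $B$.*

*(i) Some finitely supported random vector $X\in B$ has $\mathbb EX_l^2<1$ for all $l$.*

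*(ii) Some finitely supported $X\in B$ has $\mathbb EX_l^2<2$ and $\mathbb E[s(X)X_l^2]<2\,\mathbb Es(X)$ for all $l$.*

*Proof.* Let $\Psi:B\to\mathbb R^p$, and suppose that for each $a\in\Sigma_p$ some $x\in B$ has $a\cdot\Psi(x)<0$. Then the convex hull of $\Psi(B)$ meets the open negative orthant. Otherwise a separating hyperplane would give $a\in\Sigma_p$ with $a\cdot\Psi\ge0$ on $B$.

Since $c(B)>1$, each $w\in\Sigma_L$ has some $x\in B$ with $\|x\|_w^2<1$. Taking $\Psi(x)=(x_l^2-1)_l$ proves (i).

For (ii), let $\Psi$ have the $2L$ coordinates $x_l^2-2$ and $s(x)(x_l^2-2)$. Write $a\in\Sigma_{2L}$ as $(\theta u,(1-\theta)v)$ with $u,v\in\Sigma_L$. The point $x$ chosen for $w=(u+v)/2$ has $\|x\|_u^2<2$ and $\|x\|_v^2<2$. So $a\cdot\Psi(x)<0$. ∎

Our classes of sets are closed under scaling. To prove a bound $c\le\kappa\rho^{-2}$, where $\rho$ is the relevant margin, it therefore suffices to show that $c>1$ implies $\rho^2\le\kappa$.

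### C.2 Proof of Lemma 6

We combine the mean-preserving thresholds of Raghavendra and Tan (2012) with the orthogonality argument of Rietz (1974). Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The even function $\psi(z)=(2\Phi(z)-1)^2+4\varphi(z)^2$ satisfies
$$\psi'(z)=4\varphi(z)\big(2\Phi(z)-1-2z\varphi(z)\big)\ge0\qquad(z\ge0).$$
Hence $\psi\ge\psi(0)=2/\pi$.

Put $a=\sqrt{\pi/2}$, $\xi=\mathbb EX$ and $\sigma_l^2=\operatorname{Var}X_l$, so that $\xi_l^2+\sigma_l^2\le1$. Let $G$ be a centered Gaussian vector with unit variances such that $(\sigma_lG_l)_l$ has the covariance of $X$. Choose $z_l$ with $a(2\Phi(z_l)-1)=\xi_l$, and let $S_l=a\operatorname{sign}(G_l+z_l)$. Then
$$\mathbb ES_l=\xi_l,\qquad b_l:=\mathbb E[S_lG_l]=2a\varphi(z_l)>0.$$
Since $\xi_l^2+b_l^2=a^2\psi(z_l)\ge1$, we have $b_l\ge\sigma_l$. Therefore
$$Y_l=\xi_l+\frac{\sigma_l}{b_l}(S_l-\xi_l)$$
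is a convex combination of $\xi_l$ and $S_l$. It lies in $[-a,a]$ and has mean $\xi_l$.

The remainder $W_l=Y_l-\xi_l-\sigma_lG_l$ is a centered function of $G_l$ with $\mathbb E[W_lG_l]=0$. Since $\mathbb E[G_j\mid G_l]$ is a multiple of $G_l$, we get $\mathbb E[W_lG_j]=0$ for all $j$. Thus $\operatorname{Cov}Y=\operatorname{Cov}X+\operatorname{Cov}W$. ∎

### C.3 Proof of Lemma 7

**(a)** By subadditivity of $c$, assume $m=1$. If $c(B)>1$, take $X$ from Lemma 13(i) and $Y$ from Lemma 6. Since $g_1$ is a convex quadratic, $\mathbb Eg_1(Y)\ge\mathbb Eg_1(X)>0$. Some value of $Y$ therefore lies in $B$, and $r(B)^2\le\pi/2$.

**(b)** We use four classical facts. The norm of a polynomial or multilinear form is its maximum modulus when all arguments lie in $[-1,1]^L$.

1. *Bernstein.* A univariate polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, is bounded by $R^d$ on and inside the complex ellipse with foci $\pm1$ and semi-axis sum $R$.
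2. *Polarization.* The symmetric $j$-linear form of a $j$-homogeneous polynomial has norm at most $j^j/j!\le e^j$ times that of the polynomial.
3. *Grothendieck* (see Pisier, 2012). For a real bilinear form $A$ of norm at most $1$, there are $u,v\in\Sigma_L$ with $|A(x,y)|\le2\|x\|_u\|y\|_v$ for all $x,y$.
4. *Khinchin* (Szarek, 1976, iterated by Minkowski's inequality). The Euclidean norm of the coefficients of a real $k$-linear form $A$ is at most $2^{k/2}\,\mathbb E|A(\epsilon^1,\dots,\epsilon^k)|$, for independent uniform sign vectors $\epsilon^i$.

Facts 3 and 4 are combined in a similar way for multiplayer XOR games; see Briët and Vidick (2013).

**Step 1: Normalization.** Assume $B\ne\emptyset$, scale so that $r(B)=1$, and discard zero polynomials. Each $g=g_i$ is nonpositive on the unit cube. Convexity gives $g(x)+g(-x)\ge2g(0)$, so $g(0)=0$ would force $g\equiv0$. Hence $g(0)<0$.

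Put $P=1+g/|g(0)|$. Then $P(0)=0$ and $\{g>0\}=\{P>1\}$. On the cube, $-1\le-P(-x)\le P(x)\le1$.

Let $P_j$ be the homogeneous part of $P$ of degree $j$, for $1\le j\le d$. The disc of radius $\varrho$ lies in the ellipse of Fact 1 with $R=\varrho+\sqrt{1+\varrho^2}\le e^\varrho$. Cauchy's estimate for $t\mapsto P(tx)$ with $\varrho=j/d$ bounds the norm of $P_j$ by $(ed/j)^j$. By Fact 2, its symmetric form $A_j$ has norm at most $(e^2d/j)^j$.

**Step 2: Weights for each degree.** Let $j\ge2$. Fix sign vectors $\epsilon=(\epsilon^3,\dots,\epsilon^j)$. Fact 3, with $w_\epsilon=(u+v)/2$, gives
$$|A_j(x,x,\epsilon)|\le2(e^2d/j)^j\|x\|_{w_\epsilon}^2.$$
Let $w^j$ be the average of $w_\epsilon$ over all signs. Apply Cauchy–Schwarz and Fact 4 to the form $A_j(x,x,\cdot,\dots,\cdot)$. This gives

$$|P_j(x)|\le(\sqrt2\,e^2d/j)^j\,\|x\|_{w^j}^2\,\|x\|_2^{j-2}.\tag{5}$$

For $j=1$, convexity gives $P_1\le P\le1$ on the cube. The absolute coefficients of $P_1$ thus sum to at most $1$, and $|P_1(x)|\le\|x\|_{w^1}$ for some $w^1\in\Sigma_L$.

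**Step 3: The allocation.** Put $\theta=m/L$ and $N=64e^4L\theta^{2/d}$. If $\theta>e^{-d}$, then $c(B)\le L\le N$. Assume now that $\theta\le e^{-d}$. Write $w^{ij}$ for the weights obtained from $g_i$, and set
$$n=\frac N2\Big(\frac1L\mathbf 1+\frac1m\sum_i\sum_{j=1}^d2^{-j}w^{ij}\Big).$$
Then $|n|\le N$.

Suppose $\|x\|_n^2<1$. Then $\|x\|_2^2<2L/N$ and $\|x\|_{w^{ij}}^2<2^j\theta\cdot2L/N$. For $j\ge2$, put $h=d/j\ge1$. By (5),
$$|P_j(x)|^{1/j}\le4e^2h\,\theta^{1/j}\sqrt{L/N}=\tfrac12h\,\theta^{(h-1)/d}\le\tfrac12he^{1-h}\le\tfrac12.$$
Also $|P_1(x)|\le\sqrt{4m/N}\le1/2$. So $P(x)\le\sum_{j=1}^d2^{-j}<1$ for every constraint, and $x\notin B$. Hence $c(B)\le N$. ∎

### C.4 Proof of Lemma 8

**Step 1: Rounding.** Let $X$ satisfy $\mathbb EX_l^2\le b$ for all $l$. Suppose that either $s(X)=0$ almost surely, or $\mathbb Es(X)>0$ and $\operatorname{Var}s(X)<\frac12(\mathbb Es(X))^2$. We claim that some point $y$ satisfies

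$$g(y)\ge\mathbb Eg(X),\qquad s(y)\ge0,\qquad\|y\|_\infty^2\le b\Lambda.\tag{6}$$

We use the random signs of Nemirovski et al. (1999). Let $\xi$ and $\Gamma$ be the mean and covariance of $X$, and let $x^\top Ax$ be the quadratic part of $g$, with $A$ symmetric. Let $(o_i)$ be an orthonormal eigenbasis of $\Gamma^{1/2}A\Gamma^{1/2}$. Put $V=\sum_i\epsilon_i\Gamma^{1/2}o_i$ with independent uniform signs. Then $\operatorname{Cov}V=\Gamma$, and $V^\top AV=\operatorname{tr}(A\Gamma)$ for every choice of signs. Hence
$$g(\xi\pm V)=\mathbb Eg(X)\pm\nabla g(\xi)\cdot V.$$

By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $V_l^2\le2\ln(4L)\Gamma_{ll}$ for all $l$. On this event, Cauchy–Schwarz gives $(\xi_l\pm V_l)^2\le\Lambda(\xi_l^2+\Gamma_{ll})\le b\Lambda$.

Both values $s(\xi\pm V)$ are nonnegative with probability greater than $1/2$. In the first case they vanish, and in the second this follows from Chebyshev's inequality. The two events therefore intersect. Choosing the sign that makes the gradient term nonnegative gives (6).

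**Step 2: Part (a).** If the cost exceeds $1$, apply (6) with $s\equiv1$ to the vector from Lemma 13(i). This gives $g(y)>0$, so $\rho^2\le\Lambda$.

**Step 3: Part (b).** Suppose the cost exceeds $1$, and take $X$ from Lemma 13(ii). It suffices to find $y$ with $g(y)\ge0$, $s(y)\ge0$ and $\|y\|_\infty^2\le6\Lambda$. Write $S=s(X)$ and define
$$v=\frac{\mathbb E[SX]}{\mathbb ES},\qquad p=\frac{(\mathbb ES)^2}{\mathbb ES^2}.$$
Jensen's inequality gives $\|v\|_\infty^2\le2$, and $s(v)=\mathbb ES^2/\mathbb ES>0$. If $g(v)\ge0$, take $y=v$. If $p>2/3$, Step 1 applies to $X$ with $b=2$.

It remains to treat $g(v)<0$ and $p\le2/3$. Following Sturm and Zhang (2003), we remove a rank-one term from the moment matrix. Put $Z=(1,X)$, $u=(1,v)$ and $R=\mathbb E[ZZ^\top]-p\,uu^\top$. For any vector $h$,
$$h^\top Rh=\mathbb E(h\cdot Z)^2-\frac{(\mathbb E[S\,h\cdot Z])^2}{\mathbb ES^2}\ge0,$$
with equality when $h$ is the coefficient vector of $s$.

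The first diagonal entry of $R$ is $1-p$. So $R/(1-p)$ is the second-moment matrix of $(1,X')$ for some, possibly degenerate, Gaussian vector $X'$. It satisfies $s(X')=0$ almost surely, and $\mathbb E(X'_l)^2\le2/(1-p)\le6$. Moreover,
$$(1-p)\,\mathbb Eg(X')=\mathbb Eg(X)-p\,g(v)\ge0.$$
Step 1 applied to $X'$ gives the required point. ∎

## Appendix D Proof of the Sample Complexity Results

### D.1 Proof of Theorem 9

Parts (a) and (b) follow from Lemmas 5 and 7, using $m^{2/d}L^{1-2/d}\ge1$.

For (c), we first check that $\mathcal M$ is regular. Unless $g_1\equiv0$, it takes a negative value, because $\mathcal M$ has interior. A zero of $g_1$ that is not a limit of points with $g_1<0$ would be a local minimum. For a quadratic it would then be a global minimum, which is impossible.

Let $N$ be admissible in (2). By an arbitrarily small increase, assume that all $N_k>0$. If $k^*(\mu)=0$, apply Lemma 8(b) with $s\equiv1$ to each $\mathcal M-\mu_k$. This gives $T^*\le6\Lambda\sum_kN_k$.

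Let $k^*(\mu)=1$ and put $t_0=(2N_1)^{-1/2}$. By (3), every $y\in\mathcal M$ with $\bar y\ge\bar\mu_1-t_0$ satisfies $\|y-\mu_k\|_\infty^2\ge1/(2N_k)$ for $k\ge2$. Lemma 8(b) gives $n_k$ with $|n_k|\le12\Lambda N_k$ such that
$$\|y-\mu_k\|_{n_k}^2\ge1\quad\text{whenever }y\in\mathcal M,\ \bar y>\bar\mu_1-t_0.$$
Let $n_1=2N_1q+n'$, where $n'$ attains $c(\mathcal M^c-\mu_1)$. By Lemma 8(a), $|n'|\le\Lambda r^{-2}\le\Lambda N_1$.

Every counter instance falls under one of three cases:

- If $\lambda_1\notin\mathcal M$, then $n'$ contributes at least $1$ to the constraint in (1).
- If $\bar\lambda_1\le\bar\mu_1-t_0$, then $2N_1q$ contributes at least $1$.
- Otherwise some $k\ge2$ has $\lambda_k\in\mathcal M$ and $\bar\lambda_k>\bar\mu_1-t_0$, and $n_k$ contributes at least $1$.

The allocation is therefore admissible, and its total is at most $12\Lambda\sum_kN_k$. ∎

### D.2 Proof of Corollary 10

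Lemma 4, with $t=0$ in (3), shows that every admissible $N$ has $N_k\ge\Delta_k^{-2}$ for all $k$. So $H\le T^0\le T^*$.

Now take $N_k=2\Delta_k^{-2}$ for $k\ge2$ and $N_1=\max_{k\ge2}N_k$. If $y\in\mathcal M$ and $\bar y\ge\bar\mu_1+t$, then $y+|t|\mathbf 1$ lies in $\mathcal M$ and has mean at least $\bar\mu_1$. Hence $|t|+\|y-\mu_k\|_\infty\ge\Delta_k$, which implies (3). The total of $N$ is at most $4\sum_{k\ge2}\Delta_k^{-2}$.

Adding $\Delta_1^{-2}$ to $N_1$ makes $N$ admissible, so $T^0\le4H$. The variance set is shift-monotone and defined by one convex quadratic. For it, Lemmas 5 and 7(a) give
$$T^*\le4\sum_{k\ge2}\Delta_k^{-2}+\frac\pi2\Delta_1^{-2}\le4H.\qquad∎$$

### D.3 Proof of Corollary 11

By Lemma 5, we may assume $k^*(\mu)=1$. The slack in the defining inequality is concave and positive somewhere, so it is positive at the interior point $\mu_1$. Linear automorphisms of the second-order cone act transitively on its interior. We may therefore write
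$$\mathcal M-\mu_1=\{x:\|A'x\|_2\le1+a'\cdot x\}.$$

Put $Q(x)=\|A'x\|_2^2+(a'\cdot x)^2$. If $\|x\|_\infty\le r$, both $\pm x$ lie in this set, so $Q(x)\le1$. Conversely, $Q(x)\le1/2$ implies that $x$ lies in the set.

Thus $\mathcal M^c-\mu_1\subseteq\{Q>1/2\}$, and the latter set has margin at least $r/\sqrt2$. Lemma 7(a) bounds its cost by $\pi r^{-2}$. Lemma 5 completes the proof. ∎

### D.4 Proof of Theorem 12

**Upper bound.** Put $\kappa=(2+\gamma)^2/(4(1+\gamma))$, and let $\lambda$ be a counter instance. The map $t\mapsto F(\mu_k+t\mathbf 1)$ is a bijection of $\mathbb R$. Choose $t_k$ with $F(\mu_k+t_k\mathbf 1)=F(\lambda_k)$. Then $(\mu_k+t_k\mathbf 1)_k$ is also a counter instance, so $\sum_kN_kt_k^2\ge1$ for every admissible $N$.

Fix $k$ and put $x=\lambda_k-\mu_k$. Coordinatewise difference quotients give $a_l\in[1,1+\gamma]$ with $\sum_lq_la_l(x_l-t_k)=0$. From $(a_l-1)(1+\gamma-a_l)\ge0$ we obtain Kantorovich's inequality
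$$\|a\|_q^2\le(2+\gamma)\bar a-(1+\gamma)\le\kappa\bar a^2.$$
By Cauchy–Schwarz, $t_k^2\le\|a\|_q^2\|x\|_q^2/\bar a^2\le\kappa\|x\|_q^2$. Thus $n_k=\kappa N_kq$ is admissible, and $T^q\le\kappa T^0$. Since $\kappa\le2+\gamma$, we also get $T^*/T^0\le\min(L,2+\gamma)$.

**Lower bound.** Take $K=2$, uniform $q$, $\gamma_l=\gamma$, $C_{\min}=0$, $\mu_1=\mathbf 1$ and $\mu_2=0$. Since $F$ is increasing, any counter instance satisfies $\|\lambda_1-\mu_1\|_\infty+\|\lambda_2\|_\infty\ge1$. So $N=(2,2)$ is admissible and $T^0\le4$.

Let $(n_1,n_2)$ be admissible in (1), and put $p=\lfloor L/(2+\gamma)\rfloor+1\le L$. Change to $-1$ the $p$ entries of $\mu_1$ that have the smallest weights in $n_1$. The penalized value of policy 1 becomes $1-p(2+\gamma)/L<0$, so the answer changes. Hence $4(p/L)|n_1|\ge1$, and
$$T^*\ge\frac L{4p}\ge\frac18\min(L,2+\gamma).\qquad∎$$
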